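# Convergence of the Adaptive Biasing Force Method for Free Energy Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive biasing force (ABF) method is a standard tool for computing free energies in molecular simulation. It follows one trajectory, averages the forces seen so far in each bin of a reaction coordinate, and applies a bias that cancels this average. Convergence is known for mean-field idealizations, and for variants that reweight the samples and project the bias. We show that the original algorithm can fail. For a smooth potential on a torus and all sufficiently fine bins, the bias becomes, with positive probability, a travelling wave that never settles. By viewing ABF as value aggregation for imitation learning, we also identify a stability constant $\theta$, independent of the free energy barriers, and prove almost sure convergence when $\theta<1$. Finally, a simple regularization of the bin counts restores convergence for every potential.

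## 1 INTRODUCTION

Molecular simulations are slowed by energy barriers. The ABF method (Darve and Pohorille, 2001; Hénin and Chipot, 2004) removes the barriers along a chosen reaction coordinate by cancelling a running average of the observed force. The same average is the output: it estimates the gradient of the free energy. The method is widely used; see Comer et al. (2015) for a review.

Its convergence is not a law of large numbers, because each sample is drawn under a bias fitted to all earlier samples. Existing theorems modify this feedback in one of two ways.

The first replaces the time average by an expectation under the current law of the process, as if infinitely many replicas were available. Lelièvre et al. (2008) proved exponential convergence of this mean-field dynamics, and Alrachid and Lelièvre (2015) and Lelièvre et al. (2022) extended the analysis. The second keeps one trajectory, but restricts the bias to gradient fields and reweights the samples to undo its effect. Benaïm et al. (2020) and Ehrlacher et al. (2022) proved almost sure convergence of such schemes. To our knowledge, it has remained open whether the plain running average converges, even in the standard setting of overdamped dynamics on a torus.

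We approach this question through the work of Cheng and Boots (2018) on imitation learning. They study a learner that repeatedly refits a policy to all the data generated by its earlier policies. They show that the last policy can diverge, that it converges if the sensitivity of the data is smaller than the curvature of the loss, and that regularization can enforce stability. ABF is a learner of this kind.

We show that plain ABF does *not* always converge, in any dimension of the reaction coordinate (Theorem 2). It does converge almost surely if an explicit stability constant is below one (Theorem 1). In Section 6 we obtain convergence for every potential by changing only the denominator of the update. Neither positive result uses replicas, reweighting or projection.

## 2 PROBLEM SETUP

The reaction coordinate $x$ lies in $\mathbb X=(\mathbb R/2\pi\mathbb Z)^m$. The remaining variables $y$ lie in a flat torus $\mathbb Y$ with arbitrary side lengths. Lebesgue measures are normalized to have mass one, and $\langle\cdot\rangle$ denotes integration over $\mathbb X$. Given a smooth potential $V(x,y)$, the free energy is
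$$\mathcal A(x)=-\log\int e^{-V(x,y)}\,dy .$$
The goal is to compute the *mean force*
$$A^*(x)=\nabla\mathcal A(x)=\int\nabla_xV\,d\mu_x,\qquad \mu_x(dy)=e^{\mathcal A(x)-V(x,y)}dy .$$

Partition $\mathbb X$ into cubic bins $I$ of side $h$, and let $P$ be the operator that averages a function over each bin. From an arbitrary initial point, ABF runs
$$dX_t=\big(A_t(X_t)-\nabla_xV\big)dt+\sqrt2\,dB_t,\qquad dY_t=-\nabla_yV\,dt+\sqrt2\,dB_t',$$
where $B,B'$ are independent Brownian motions. On bin $I$ the bias is
$$A_t=\frac1{N_t(I)}\int_0^t\mathbf 1_I(X_s)\nabla_xV(X_s,Y_s)\,ds,\qquad N_t(I)=|I|+\int_0^t\mathbf 1_I(X_s)\,ds. \tag{1}$$
The initial count $|I|$ avoids division by zero. Since $\|A_t\|_\infty\le K:=\|\nabla_xV\|_\infty$, Girsanov's theorem gives a unique weak solution.

The *histogram* $r_t$ is the probability density equal to $N_t(I)/((1+t)|I|)$ on $I$. For a density $\rho$ we write $(u,v)_\rho=\langle\rho\,u\cdot v\rangle$, with norm $\|\cdot\|_\rho$. The usual $L^p$ norm is $\|\cdot\|_p$.

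## 3 ADAPTIVE BIASING AS VALUE AGGREGATION

### 3.1 Motivation

We first describe the data generated by a frozen bias. For a bounded vector field $D$ on a flat torus, let $\nu_D$ be the invariant density of $dQ=D(Q)dt+\sqrt2\,dB$. Put $\mathcal L_D^*\phi=\Delta\phi-\operatorname{div}(D\phi)$. The following facts are standard (see Appendix A).

**Lemma 1.** *Fix the torus and $2\le p<\infty$. Uniformly over bounded sets of fields $D\in L^\infty$:*

1. *$\nu_D$ is bounded in $W^{1,p}$, and bounded above and away from zero.*
2. *$\mathcal L_D^*:W^{1,p}\to W^{-1,p}$ has a bounded inverse between the mean-zero subspaces.*
3. *$\|\nu_D-\nu_{D'}\|_{W^{1,p}}\le C\|D-D'\|_p$.*

*The map $D\mapsto\nu_D$ is smooth from $L^\infty$ to $W^{1,p}$, with derivative $v\mapsto(\mathcal L_D^*)^{-1}\operatorname{div}(v\nu_D)$. If $D_n\to D$ in the weak-star topology, then $\nu_{D_n}\to\nu_D$ uniformly.*

For a bounded field $A$ on $\mathbb X$, define
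$$\psi_A=\nu_{(A,0)-\nabla V},\qquad \rho_A=\int\psi_A\,dy,\qquad F_A=\frac1{\rho_A}\int\nabla_xV\,\psi_A\,dy,\qquad G(A)=\rho_A(A-F_A).$$
At $A=A^*$ we have $\psi_A=e^{\mathcal A-V}$, so $\rho_A=1$, $F_A=A^*$ and $G(A)=0$.

In the language of imitation learning, $\nabla_xV(x,y)$ is an expert's action, and $A$ is a policy that sees only $x$. Its loss on the data of another policy $A'$ is
$$\ell(A',A)=\tfrac12\int|A-\nabla_xV|^2\,\psi_{A'}.$$
Rule (1) minimizes the squared error on all past data, as in DAgger (Ross et al., 2011). The field $G(A)$ is the gradient of $\ell$ in its second argument at $(A,A)$. Following Cheng and Boots (2018), we ask how strongly the first argument can move the minimizer in the second.

### 3.2 Algorithm and Mean Dynamics

To cover Section 6 as well, we introduce a mixing rate $q\in[0,1]$. Starting from $A_0=0$, update the bias on $I$ by
$$\frac{dA_t}{dt}=\frac{\mathbf 1_I(X_t)\,(\nabla_xV-A_t)}{(1-q)N_t(I)+q(1+t)|I|}. \tag{2}$$
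Plain ABF is the case $q=0$. The bound $\|A_t\|_\infty\le K$ holds for every $q$. In the time scale $\tau=\log(1+t)$, the mean dynamics of $z=(A,r)$ are
$$\dot A=-\frac{PG(A)}{r^{(q)}},\qquad \dot r=P\rho_A-r,\qquad r^{(q)}:=(1-q)r+q. \tag{3}$$
This is a smooth ordinary differential equation on step functions with $r>0$ and $\langle r\rangle=1$.

An *entire solution* is a solution on all of $\mathbb R$ with $\|A\|_\infty\le K$. It satisfies
$$r(\tau)=\int_0^\infty e^{-s}P\rho_{A(\tau-s)}\,ds. \tag{4}$$
Thus $r$ is bounded above and away from zero, uniformly in $h$ and $q$. A *trap* is a nonempty compact set that the flow sends into its interior at every positive time.

**Lemma 2.**

(a) *Almost surely, every sequence $\tau_n\to\infty$ has a subsequence along which the shifted process $z(\tau_n+\cdot)$ converges locally uniformly to an entire solution of (3).*

(b) *If $q=0$ and $\mathcal K$ is a trap, then with positive probability all these limiting solutions lie in $\mathcal K$.*

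This is the ODE method of stochastic approximation (Benaïm, 1999; Benaïm et al., 2002). Since our drift is discontinuous, Appendix A gives a direct proof.

## 4 GUARANTEE ON THE LAST BIAS?

If $A$ is a gradient, the conditional law of $y$ under $\psi_A$ is $\mu_x$, and so $F_A=A^*$. This suggests that ABF averages unbiased observations. However, bins are updated at different rates, so the bias need not remain a gradient. It can then drive a current, and the current can distort the conditional laws.

**A Motivating Example.** The following heuristic is made rigorous in Section 5.4. Let $m=1$, so that a bias is a gradient exactly when its mean is zero. Suppose that $y$ responds to a small bias $\delta\cos(x+\varphi)$ by settling where
$$\partial_xV=\sqrt2\,\delta\cos(x+\varphi+\pi/4).$$
The bias then chases a target that stays ahead of it, and $\varphi$ increases at unit speed in $\tau$.

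Such a response requires $\langle A\rangle\ne0$. Although the target has mean zero, the histogram lags behind the moving wave, and dividing by it produces $\langle A\rangle\approx-\delta^2/4$. The wave therefore sustains the current that keeps it moving.

## 5 THEORETICAL ANALYSIS

### 5.1 Structural Constants

Let $\beta$ be the supremum of the operator norm of $\nabla_y\nabla_xV$. Let $\alpha>0$ be a logarithmic Sobolev constant for all the conditional laws, meaning that
$$\mathrm{KL}(\pi\,\|\,\mu_x)\le\frac1{2\alpha}\int\Big|\nabla_y\log\frac{d\pi}{d\mu_x}\Big|^2d\pi$$
for every $x$ and every probability measure $\pi$ with a positive $H^1$ density. Such a constant exists for every smooth $V$, since each $\mu_x$ is a uniformly bounded perturbation of Lebesgue measure.

These are the constants of Lelièvre et al. (2008), whose mean-field theorem requires only $\alpha>0$ and $\beta<\infty$. For the running average we consider their ratio, the *stability constant*
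$$\theta=\beta/\alpha .$$
Adding a function of $x$ to $V$ leaves $\theta$ unchanged. In particular, $\theta<1$ allows arbitrarily high free energy barriers.

### 5.2 Guarantee on the Last Bias

**Theorem 1.** *Suppose $\theta<1$, and let $\epsilon_h=\|A^*-PA^*\|_\infty$. For every bin size, plain ABF satisfies*
$$\limsup_{t\to\infty}\|A_t-PA^*\|_{r_t}^2\le\frac{\epsilon_h^2}{1-\theta^4}\qquad\text{almost surely.}$$
*For all sufficiently small $h$, $(A_t,r_t)$ converges almost surely to a deterministic pair $(A^h,r^h)$, and*
$$\|A^h-A^*\|_\infty+\|r^h-1\|_\infty=O(h).$$

Without a condition on $V$, convergence can fail.

**Theorem 2.** *For every $m\ge1$ there are a circle $\mathbb Y$, a smooth potential $V$ and a number $\delta>0$ with the following property. For every $h\le\delta$ and every initial point, with positive probability plain ABF satisfies*
$$\big\|A_t-\delta\cos(x_1+\varphi_t)\,(1,0,\dots,0)\big\|_\infty\le\delta/4$$
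*for all large $t$, where $\varphi_t$ is continuous and $\varphi_t\ge\frac12\log t$. On this event $A_t$ does not converge.*

Neither $V$ nor $\delta$ depends on $h$, so refining the bins does not remove the oscillation. Rotating occupation measures were found by Benaïm et al. (2002) for diffusions with a prescribed nonsymmetric self-interaction. Here the physical force is conservative, and the drive is created by the estimator.

### 5.3 Proof of Theorem 1

We first bound the distortion of the regression target by the learner's own error. Both are measured under the distribution that the learner generates. Fix $A$, write $\psi,\rho,F$ for $\psi_A,\rho_A,F_A$, and set
$$b=A-A^*,\qquad e=F-A^*,\qquad \sigma=\nabla\log\rho,\qquad j=A-F-\sigma .$$

**Lemma 3.** *We have $\operatorname{div}(\rho j)=0$, $(j,\sigma)_\rho=0$, $(j,e)_\rho\ge0$, and*
$$\|e\|_\rho\le\theta^2\|j\|_\rho\le\theta^2\|A-F\|_\rho .$$

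*Proof.* Let $\chi=\log\psi+V-\mathcal A$. Stationarity says that the flux $\psi\,((b,0)-\nabla\chi)$ is divergence free. The conditional mean of $\nabla_x\chi$ given $x$ is $\sigma+e$. Integrating the flux over $y$ therefore gives $\operatorname{div}(\rho j)=0$. Testing this identity against $\log\rho$ gives $(j,\sigma)_\rho=0$, and hence $\|j\|_\rho\le\|j+\sigma\|_\rho=\|A-F\|_\rho$.

Next, test the full flux against $\chi$. By the conditional Jensen inequality,
$$\int|\nabla_y\chi|^2\psi=\int(b-\nabla_x\chi)\cdot\nabla_x\chi\;\psi\le(j,\sigma+e)_\rho=(j,e)_\rho .$$

The remaining step is the estimate used by Lelièvre et al. (2008). The logarithmic Sobolev inequality implies the transport inequality $W_1(\pi,\mu_x)^2\le2\,\mathrm{KL}(\pi\|\mu_x)/\alpha$ (Bobkov and Götze, 1999). Apply both to the conditional law of $y$ under $\psi$. Since $\nabla_xV$ is $\beta$-Lipschitz in $y$,
$$|e(x)|^2\le\theta^2\int|\nabla_y\chi|^2\,\frac{\psi}{\rho}\,dy .$$
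Thus $\|e\|_\rho^2\le\theta^2(j,e)_\rho$, and Cauchy–Schwarz finishes the proof. ∎

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb X)$ onto divergence-free fields. Define an equivalent inner product by
$$[u,v]=\langle u\cdot v\rangle+\theta^4\langle\Pi u\cdot\Pi v\rangle .$$

**Lemma 4.** *For every value of $\theta$, $\;[b,G(A)]\ge\frac12\|b\|_\rho^2$.*

*Proof.* Since $G(A)=\rho(b-e)$, Lemma 3 gives
$$\langle b\cdot G(A)\rangle\ge\tfrac12\|b\|_\rho^2-\tfrac12\|e\|_\rho^2\ge\tfrac12\|b\|_\rho^2-\tfrac12\theta^4\|j\|_\rho^2 .$$
Also $G(A)=\rho j+\nabla\rho$, so $\Pi G(A)=\rho j$ and
$$\langle\Pi b\cdot\Pi G(A)\rangle=(j+\sigma+e,\,j)_\rho\ge\|j\|_\rho^2 .$$
Add $\theta^4$ times the second inequality to the first. ∎

The next result turns an error bound into convergence. As in Cheng and Boots (2018), we contract a residual that controls the size of the update, so the limit need not be known in advance.

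**Proposition 1.** *Fix $V$ and $q$. Suppose there is $C_0$, independent of $h$, such that every entire solution satisfies $\sup_\tau\|b\|_2\le C_0h$. Then for small $h$ there is exactly one entire solution. It is constant, and $\|b\|_\infty+\|r-1\|_\infty=O(h)$.*

*Proof.* An entire solution exists by Lemma 2. We first bound it in the uniform norm. Take $p$ larger than the dimension of $\mathbb X\times\mathbb Y$. Lemma 1, Sobolev embedding and interpolation give
$$\|e\|_\infty+\|\rho-1\|_\infty\le C\|b\|_p\le\tfrac12\|b\|_\infty+C'\|b\|_2 .$$
By (3), $A$ relaxes toward $P(\rho F)/P\rho$ at a rate bounded away from zero. Its value on a bin is therefore a weighted average of past values of $F$ on that bin. Hence
$$\sup_\tau\|b\|_\infty\le\sup_\tau\|e\|_\infty+O(h).$$
These two bounds and (4) show that $b$, $\rho-1$ and $r-1$ are uniformly $O(h)$.

Linearizing Lemma 4 at $A^*$ gives $[v,G'(A^*)v]\ge\frac12\|v\|_2^2$ for bounded $v$. The derivative formula in Lemma 1 has two further consequences:

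- As an operator on $L^2$, $G'(A)$ is locally Lipschitz in $A\in L^\infty$.
- The operator $G'(A^*)-\mathrm{Id}$ is bounded from $L^2$ to $H^1$.

By the Poincaré inequality on bins, all step fields $v$ and all $A$ uniformly within $O(h)$ of $A^*$ therefore satisfy
$$\|PG'(A)v-G'(A^*)v\|_2=O(h)\|v\|_2 .$$
For small $h$ we obtain
$$[v,PG'(A)v]\ge\tfrac14\|v\|_2^2. \tag{5}$$

Consider the residual $S=PG(A)$. Since $r^{(q)}=1+O(h)$, for small $h$
$$\frac d{d\tau}[S,S]=-2\big[S,\,PG'(A)(S/r^{(q)})\big]\le-\tfrac14\|S\|_2^2\le-\frac{[S,S]}{4(1+\theta^4)} .$$
As $S$ is bounded on all of $\mathbb R$, it vanishes identically. Thus $A$ is constant, and so is $r$ by (4). Integrating (5) along the segment between two such biases shows that they coincide. ∎

*Proof of Theorem 1.* Along an entire solution, let $E=\|A-PA^*\|_r^2$. Equation (3) with $q=0$ gives the usual least-squares regret identity:
$$\begin{aligned}\dot E&=-E+\|A-PA^*\|_\rho^2+2(A-PA^*,F-A)_\rho\\&=-E+\|F-PA^*\|_\rho^2-\|F-A\|_\rho^2 .\end{aligned}$$
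Put $d=\|F-A\|_\rho$. By Lemma 3,
$$\dot E\le-E+(\theta^2d+\epsilon_h)^2-d^2\le-E+\frac{\epsilon_h^2}{1-\theta^4}.$$
Since $E$ is bounded on $\mathbb R$, it never exceeds $\epsilon_h^2/(1-\theta^4)$. Lemma 2(a) gives the first claim.

Moreover $\epsilon_h=O(h)$, and $r$ is bounded below uniformly in $h$. Proposition 1 therefore applies, and Lemma 2(a) gives the second claim. ∎

### 5.4 Proof of Theorem 2

We construct a slow variable $y$ that detects the phase of the bias. For a smooth path of potentials $(U_s)$ on $\mathbb X$, define its *work* under the bias $A$ by
$$\Phi(A)=\int\big\langle\partial_sU_s\;\nu_{A-\nabla U_s}\big\rangle\,ds .$$
Work is invariant under reparametrization, adds under concatenation, and changes sign under reversal. It is known in statistical physics that the work around a loop can be nonzero out of equilibrium (Basu et al., 2015). We need a loop whose work is sensitive to the first Fourier mode of $A$.

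**Lemma 5.** *For $m=1$ there is a smooth loop whose work is $\Phi(A)=\langle A\rangle\Psi(A)$, where $\Psi$ is smooth on $L^\infty$ and*
$$\zeta:=\Psi'(0)[\cos]+i\,\Psi'(0)[\sin]\ne0 .$$

*Proof.* On the circle, stationarity reads
$$\nu_D'=D\nu_D-J,\qquad J=\langle D\nu_D\rangle=\frac{\langle D\rangle}{\langle1/\nu_D\rangle}. \tag{6}$$
Let $\Phi_0$ be the work of the loop $U_s=\cos(x-s)$, $0\le s\le2\pi$. It is smooth by Lemma 1. If $\langle A\rangle=0$, then $A=u'$ for a periodic $u$. The integrand is then $-\partial_s\log\langle e^{u-U_s}\rangle$, so $\Phi_0(A)=0$. It follows that $\Phi_0(A)=\langle A\rangle\Psi_0(A)$ with $\Psi_0$ smooth, and that $\Psi_0(A)=\Phi_0'(A)[1]$ when $\langle A\rangle=0$.

Let $D$ have mean zero and put $\nu=\nu_D$. By (6), the derivative of $\nu_{D+c}$ at $c=0$ is $\nu k$, where
$$k'=1-\frac1{\nu\langle1/\nu\rangle},\qquad\langle\nu k\rangle=0 .$$
In particular $|k|\le2\pi$. For real $\lambda$ we obtain
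$$\Psi_0(-\lambda\sin x)=\int_0^{2\pi}\langle\partial_sU_s\,\nu k\rangle\,ds,\qquad \nu\propto e^{\lambda\cos x-U_s}.$$

As $\lambda\to\infty$, $\nu$ concentrates at $0$. Since $k$ is bounded and $\langle\nu k\rangle=0$, the integral tends to zero. At $\lambda=0$ we have $\partial_sU_s\,\nu=\nu'$, so the integrand is
$$-\langle\nu k'\rangle=\frac1{\langle1/\nu\rangle}-1<0 .$$
Hence $\lambda\mapsto\Psi_0(-\lambda\sin x)$ has a nonzero derivative at some $\lambda$. For that $\lambda$, the loop $U_s-\lambda\cos x$ has work $\Phi_0(A-\lambda\sin x)$ and satisfies the claim. ∎

Repeating a loop amplifies its work. The next lemma, proved in Appendix A, uses this to let $y$ choose among prescribed potentials.

**Lemma 6.** *Let $W_1,\dots,W_n$ be smooth potentials on $\mathbb X$ with $|W_k|\le1$. Let $\Phi_1,\dots,\Phi_n$ be the works of smooth loops, and let $M\in\mathbb N$ and $\eta>0$. There are a circle $\mathbb Y$ and a smooth $V$ such that, for all $\|A\|_\infty\le1$,*
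$$\Big\|\rho_A-\sum_kp_k\nu_k\Big\|_\infty+\Big\|G(A)-\sum_kp_k\nu_k\,(A-\nabla W_k)\Big\|_\infty\le\eta .$$
*Here $\nu_k=\nu_{A-\nabla W_k}$, and the probability vector $p$ satisfies $p_k\propto\exp(-M\Phi_k(A)+d_k(A))$ with $|d_k(A)|\le1$.*

*Proof of Theorem 2.* We take $m=1$ until Step 5.

**Step 1: the potential.** Fix the loop of Lemma 5. For a small $\delta$, let $n=\lceil1/\delta\rceil$ and $\xi_k=2\pi k/n$. Let the $k$th loop be the translate with work $\Phi_k(A)=\Phi(A(\cdot+\xi_k))$. Set
$$\omega_k=\frac{\bar\zeta}{|\zeta|}e^{-i\xi_k},\qquad W_k=\delta\operatorname{Im}\big((1+i)\omega_ke^{ix}\big).$$
Take $V$ from Lemma 6 with $M=\lceil\delta^{-5}\rceil$ and $\eta=\delta^6$. All implied constants below are independent of $\delta$ and of $h\le\delta$.

**Step 2: the candidate trap.** Write $\hat g=2\langle ge^{-ix}\rangle$. Introduce coordinates $R>0$, $\omega=e^{i\varphi}$, $w\in\mathbb C$ and $\gamma\in\mathbb R$ by
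$$\hat A=\delta a,\qquad a=R\omega,\qquad \hat r=\delta w\omega,\qquad\langle A\rangle=\delta^2\gamma .$$
Put $A^\perp=A-\delta\operatorname{Re}(ae^{ix})$. We will compare (3) with the system
$$\begin{aligned}\dot R&=1-R,\\ \dot w&=i(1+i-R)-(1+i/R)\,w,\\ \dot\gamma&=-\gamma-\tfrac12\operatorname{Re}\big((1+i-R)\bar w\big).\end{aligned} \tag{7}$$

This system has the equilibrium $(R,w,\gamma)=(1,\frac{i-1}2,-\frac14)$. Its real Jacobian there is block triangular, with eigenvalues $-1$, $-1\pm i$ and $-1$. Hence there is a closed ellipsoid $\mathcal E$ around the equilibrium on whose boundary (7) points strictly inward. We choose it so small that $|R-1|\le\frac18$ and $|\gamma+\frac14|\le\frac18$ on $\mathcal E$.

Let $\mathcal K$ be the set of step functions $(A,r)$ with $\langle r\rangle=1$ and
$$\|r-1\|_\infty\le C_1\delta,\qquad\|A^\perp\|_\infty\le C_2\delta^2,\qquad(R,w,\gamma)\in\mathcal E .$$
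We choose $C_1\ge10$ first, then $C_2\ge10$, and finally $\delta$. For small $\delta$, we have $\|A\|_\infty\le2\delta$ on $\mathcal K$. The set is compact, and it contains the pair
$$A=\delta P\cos x-\delta^2/4,\qquad r=1+\delta P\operatorname{Re}\big(\tfrac{i-1}2e^{ix}\big).$$

**Step 3: detecting the phase.** On $\mathcal K$ we have $\langle A\rangle\le-\delta^2/8$. Taylor expansion of $\Psi$ gives
$$-\Phi_k(A)=|\langle A\rangle|\Big(\Psi(0)+\delta R|\zeta|\operatorname{Re}(\omega\bar\omega_k)+O(\delta^2)\Big).$$
Some index has $\operatorname{Re}(\omega\bar\omega_k)\ge1-O(\delta^2)$. For a large enough constant $C$, every index with $\operatorname{Re}(\omega\bar\omega_k)\le1-C\delta$ therefore has $-\Phi_k$ at least $\delta^4$ below the maximum. The total weight of those indices is at most $ne^{2-1/\delta}\le\delta$. All other indices satisfy $|\omega_k-\omega|=O(\sqrt\delta)$. Thus
$$f:=(1+i)\sum_kp_k\omega_k=(1+i)\omega+O(\sqrt\delta). \tag{8}$$

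**Step 4: invariance.** Since $\|A\|_\infty\le2\delta$, we have $\nu_k=1+O(\delta)$. Lemma 6 gives, with absolute constants,
$$\rho_A=1+O(\delta),\qquad G(A)=A-\delta\operatorname{Re}(fe^{ix})+O(\delta^2).$$
For large $C_1$, the equation $\dot r=P\rho_A-r$ makes $\|r-1\|_\infty$ strictly decrease whenever it equals $C_1\delta$. Using $h\le\delta$, we also get
$$\dot A=\delta\operatorname{Re}(fe^{ix})-A+O(\delta^2),$$
with a constant that depends only on $C_1$. Consequently
$$\dot A^\perp=-A^\perp+O(\delta^2),\qquad\dot a=f-a+O(\delta). \tag{9}$$
For large $C_2$, the norm $\|A^\perp\|_\infty$ strictly decreases whenever it equals $C_2\delta^2$.

Applying (6) to each $\nu_k$ gives
$$\hat\rho_A=i\delta(f-a)+O(\delta^2),\qquad\langle G(A)\rangle=\langle A\rangle+O(\delta^3).$$
Replacing $\rho_A$ by $P\rho_A$ changes its first Fourier coefficient by $O(\delta h)$. Therefore
$$\frac d{d\tau}(w\omega)=i(f-a)-w\omega+O(\delta). \tag{10}$$
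Since $r$ is constant on bins,
$$\frac d{d\tau}\langle A\rangle=-\langle G(A)/r\rangle=-\langle G(A)\rangle+\langle G(A)(r-1)\rangle+O(\delta^3).$$
On $\mathcal K$ we have $G(A)=\delta\operatorname{Re}((a-f)e^{ix})+O(\delta^2)$, so this becomes
$$\dot\gamma=-\gamma-\tfrac12\operatorname{Re}\big((f-a)\,\overline{w\omega}\big)+O(\delta). \tag{11}$$

Substituting (8) into (9)–(11) yields (7) up to errors $O(\sqrt\delta)$, together with
$$\dot\varphi=1/R+O(\sqrt\delta)\ge3/4 .$$
For small $\delta$ the flow points strictly inward at every active constraint. Hence $\mathcal K$ is a trap.

**Step 5: higher dimensions.** For $m\ge2$, use the same loops and potentials as functions of $x_1$. Let $r^\circ$ be the average of $r$ over $x_2,\dots,x_m$. Let $A^\circ$ be the corresponding average of $A$, with all components but the first set to zero. Define $\mathcal K$ by the conditions of Step 2 on $(A^\circ,r^\circ)$, together with
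$$\|A-A^\circ\|_\infty\le\delta^5,\qquad\|r-r^\circ\|_\infty\le C_3\delta^5 .$$

Replacing $A$ by $A^\circ$ changes each $\Phi_k$ and $\nu_k$ by $O(\delta^5)$, so Step 3 remains valid. Let $\rho^\circ$ and $G^\circ$ be the two sums of Lemma 6 evaluated at $A^\circ$, but with the weights $p_k$ of $A$. They depend only on $x_1$, and $G^\circ$ points in the first direction. Equation (3) gives
$$\dot r=P\rho^\circ-r+O(\delta^5),\qquad\dot A=-\frac{PG^\circ}{r^\circ}-(A-A^\circ)+O(\delta^6).$$
The first error constant does not depend on $C_3$. For large $C_3$ and then small $\delta$, the flow points strictly inward at both new constraints. Step 4 applies to $(A^\circ,r^\circ)$, so $\mathcal K$ is again a trap.

**Step 6: the random process.** By Lemma 2(b), with positive probability all limiting solutions lie in $\mathcal K$. For small $\delta$, these solutions stay within $3\delta/16$ of the wave in the theorem, and they have $\dot\varphi\ge3/4$. On this event the process is eventually within $\delta/4$ of the wave. By Lemma 2(a), its continuous phase satisfies
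$$\liminf_{\tau\to\infty}\big(\varphi(\tau+1)-\varphi(\tau)\big)\ge3/4 .$$
Since $\tau=\log(1+t)$, the theorem follows. ∎

## 6 REGULARIZATION

In (11), the mean of the bias is sustained by the fluctuations of the histogram in the denominator. Cheng and Boots (2018) stabilize value aggregation by giving weight to a distribution that does not depend on the learner. Update (2) does the same to the counts, using the uniform distribution. This is also the distribution that the ideal bias $A^*$ produces.

**Theorem 3.** *For every smooth $V$ there is $q_0<1$ with the following property. For every $q\in[q_0,1]$ and all sufficiently small $h$, update (2) converges almost surely to a deterministic bias $A^h$, and $\|A^h-A^*\|_\infty=O(h)$.*

*Proof.* Consider an entire solution. The constants below depend only on $V$. We use three estimates:

- By (4), $\|1/r^{(q)}-1\|_\infty\le C(1-q)$.
- By Lemma 1, $\|G(A)\|_2\le C\|b\|_2$.
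- In $G(A)=\rho A-\rho F$, the field $A$ is constant on bins, while $\rho$ and $\rho F$ are bounded in $H^1$. Hence $\|G(A)-PG(A)\|_2\le Ch$.

With Lemma 4 and the lower bound on $\rho$, these give
$$\frac12\frac d{d\tau}[b,b]=-\big[b,\,PG(A)/r^{(q)}\big]\le-\big(c-C(1-q)\big)\|b\|_2^2+Ch\|b\|_2$$
for some $c>0$. Choose $q_0$ so that $C(1-q_0)\le c/2$. Then
$$\frac d{d\tau}[b,b]\le-c'[b,b]+C'h^2$$
with $c'>0$. Boundedness on $\mathbb R$ implies $\sup_\tau\|b\|_2=O(h)$. Proposition 1 and Lemma 2(a) complete the proof. ∎

The choice $q=1$ is always admissible, so the mixing rate requires no knowledge of $V$. It replaces the time spent in a bin by the time that a flat histogram would assign to that bin. The result is a stochastic gradient method for the same squared loss, with the same cost per step and the same equilibria as plain ABF.

## 7 CONCLUSION

The convergence of mean-field ABF does not carry over to the single-trajectory running average. The running average converges when the coupling to the remaining variables is weaker than their relaxation, and it can oscillate forever without such a condition. Regularizing the counts removes the condition.

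Our results concern overdamped dynamics with a coordinate projection as the reaction coordinate. The counterexample uses a very slow variable $y$, and we give no useful lower bound on its failure probability. It does not apply to variants that project the bias onto gradients, which for $m=1$ means subtracting its mean. We also do not claim that $\theta=1$ is the exact threshold.

## References

Alrachid, H. and Lelièvre, T. (2015). Long-time convergence of an adaptive biasing force method: variance reduction by Helmholtz projection. *SMAI Journal of Computational Mathematics*, 1.

Basu, U., Maes, C., and Netočný, K. (2015). Statistical forces from close-to-equilibrium media. *New Journal of Physics*, 17.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer.

Benaïm, M., Bréhier, C.-E., and Monmarché, P. (2020). Analysis of an adaptive biasing force method based on self-interacting dynamics. *Electronic Journal of Probability*, 25.

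Benaïm, M., Ledoux, M., and Raimond, O. (2002). Self-interacting diffusions. *Probability Theory and Related Fields*, 122.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163.

Bogachev, V. I., Krylov, N. V., Röckner, M., and Shaposhnikov, S. V. (2015). *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society.

Cheng, C.-A. and Boots, B. (2018). Convergence of value aggregation for imitation learning. In *International Conference on Artificial Intelligence and Statistics*.

Comer, J., Gumbart, J. C., Hénin, J., Lelièvre, T., Pohorille, A., and Chipot, C. (2015). The adaptive biasing force method: everything you always wanted to know but were afraid to ask. *Journal of Physical Chemistry B*, 119.

Darve, E. and Pohorille, A. (2001). Calculating free energies using average force. *Journal of Chemical Physics*, 115.

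Ehrlacher, V., Lelièvre, T., and Monmarché, P. (2022). Adaptive force biasing algorithms: new convergence results and tensor approximations of the bias. *Annals of Applied Probability*, 32.

Hénin, J. and Chipot, C. (2004). Overcoming free energy barriers using unconstrained molecular dynamics simulations. *Journal of Chemical Physics*, 121.

Lelièvre, T., Maurin, L., and Monmarché, P. (2022). The adaptive biasing force algorithm with non-conservative forces and related topics. *ESAIM: Mathematical Modelling and Numerical Analysis*, 56.

Lelièvre, T., Rousset, M., and Stoltz, G. (2008). Long-time convergence of an adaptive biasing force method. *Nonlinearity*, 21.

Ross, S., Gordon, G. J., and Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. In *International Conference on Artificial Intelligence and Statistics*.

## Appendix

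### A Proofs

**Proof of Lemma 1.** For a bounded Borel drift on a flat torus, the stationary Fokker–Planck equation has a unique probability solution. Its density satisfies $W^{1,p}$ estimates and Harnack's inequality, with constants depending on the drift only through $\|D\|_\infty$ (Bogachev et al., 2015). This is item 1.

The operator $\mathcal L_D^*$ is a compact perturbation of $\Delta$, so it has index zero between the mean-zero spaces. If $\mathcal L_D^*\phi=0$ and $\phi$ has mean zero, then $\phi$ is bounded by elliptic regularity. Thus $\nu_D+\varepsilon\phi$ is a probability solution for small $\varepsilon$, which forces $\phi=0$. This proves invertibility.

If the inverses were not uniformly bounded, there would be fields $D_n\to D$ weak-star and mean-zero $\phi_n$ with $\|\phi_n\|_{W^{1,p}}=1$ and $\mathcal L_{D_n}^*\phi_n\to0$. A subsequence of $\phi_n$ converges in $L^p$ to a mean-zero element of the kernel of $\mathcal L_D^*$, hence to zero. Then $\Delta\phi_n\to0$ in $W^{-1,p}$, a contradiction.

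Item 3, smoothness and the derivative formula follow from
$$\mathcal L_D^*(\nu_D-\nu_{D'})=\operatorname{div}\big((D-D')\nu_{D'}\big).$$
Weak-star continuity follows from uniqueness and the compact embedding of $W^{1,p}$ in the continuous functions for large $p$. ∎

**Proof of Lemma 2.** Constants here may depend on $h$. Let $Q_t=(X_t,Y_t)$, with filtration $\mathcal F_t$. Since the drift is bounded, Girsanov's theorem and Cauchy–Schwarz give
$$\mathbb P(Q_{t+1}\in\Gamma\mid\mathcal F_t)\ge c|\Gamma|^2 \tag{12}$$
for every Borel set $\Gamma$. By the strong law for bounded martingale differences, there is a deterministic $\kappa>0$ such that almost surely $r_t\ge\kappa$ for all large $t$. We may decrease $\kappa$ as needed.

Inequality (12) also holds for every frozen bias with $\|A\|_\infty\le K$. Every set or its complement has measure at least $1/2$. The frozen time-one kernels therefore contract total variation by a factor $1-c/4$, so they mix exponentially fast, uniformly in $A$.

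The algorithm has the form $dz_t/dt=H(z_t,Q_t)/(1+t)$. The mean $\bar H(z)$ of $H(z,\cdot)$ under $\psi_A$ is the vector field in (3). On $\{r\ge\kappa/2,\ \|A\|_\infty\le K\}$, both $H$ and $\bar H$ are bounded and Lipschitz in $z$. Let $t_n=n^{4/3}$ and
$$\Delta_n=\mathbf 1\{\min r_{t_n}\ge\kappa\}\int_{t_n}^{t_{n+1}}\frac{H(z_t,Q_t)-\bar H(z_t)}{1+t}\,dt .$$
When the indicator is one, $r_t\ge\kappa/2$ throughout the block. The change in $z$ and all partial integrals over the block are then $O(1/n)$. We estimate $\mathbb E[\Delta_n\mid\mathcal F_{t_n}]$ in three steps.

1. Freezing $z_t$ and $1+t$ in the integrand costs $O(n^{-2})$.
2. The relative entropy between the path on the block and the path with frozen bias is $O(n^{1/3}n^{-2})$. By Pinsker's inequality, exchanging them costs $O(n^{-11/6})$.
3. For the frozen path, exponential mixing bounds the conditional mean by $O(1/t_n)$.

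The conditional mean is thus $O(n^{-4/3})$. The martingale convergence theorem and Doob's inequality show that $\sum_n\Delta_n$ converges almost surely, and that
$$\mathbb E\Big[\sup_{l\ge n}\Big|\sum_{k=n}^l\Delta_k\Big|\ \Big|\ \mathcal F_{t_n}\Big]\le Cn^{-1/3}. \tag{13}$$
Hence $z(\tau)-\int_0^\tau\bar H(z(s))\,ds$ converges almost surely. The Arzelà–Ascoli theorem gives (a).

For (b), decrease $\kappa$ so that $r\ge2\kappa$ on $\mathcal K$. The limit set of any orbit in $\mathcal K$ contains a solution defined on all of $\mathbb R$. Its value $z^*$ at time zero is interior to $\mathcal K$. For $q=0$,
$$\frac d{d\tau}(rA)=P(\rho_AF_A)-rA .$$
Together with (4), this shows that $z^*$ consists of the binwise force averages and the histogram of the probability density $\int_0^\infty e^{-s}\psi_{A(-s)}\,ds$.

Approximate this measure by finitely many atoms away from bin boundaries. Consider a continuous path that rests at the atoms for the corresponding fractions of $[0,t_n]$, up to a total travel time of one. For all large $n$, this path and all paths in a thin tube around it give $z_{t_n}\in\mathcal K$. On $[0,t_n]$ the law of $Q$ is equivalent to Brownian motion, so $\mathbb P(z_{t_n}\in\mathcal K)>0$.

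Fix a small $\varepsilon>0$ and take $n$ large. By (13), with conditional probability at least $1/2$, all later partial sums of the $\Delta_k$ are at most $\varepsilon$. The time-one image of $\mathcal K$ is at positive distance from the complement of $\mathcal K$. Gronwall's inequality and induction now show that $z$ stays near $\mathcal K$, keeps $r\ge\kappa$, and lies in $\mathcal K$ after each further unit of $\tau$. By forward invariance, every limiting solution lies in $\mathcal K$. ∎

**Proof of Lemma 6.** We build a closed path $U(\cdot,u)$, $u\in\mathbb R/2\pi\mathbb Z$, from $n$ excursions that start and end at the zero potential. The $k$th excursion has four parts.

1. Move linearly to the $k$th loop, traverse it $M$ times, and return along the same segment to zero.
2. Move linearly to $W_k$.
3. Remain at $W_k$ for an interval $T_k$ of values of $u$.
4. Retrace parts 2 and 1.

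Reparametrize the path to make it smooth. Let $\Phi(A;u)$ be the work accumulated up to $u$. It is periodic in $u$, because every excursion is retraced, and it is bounded uniformly in $A$. On $T_k$ it equals $M\Phi_k(A)-d_k(A)$, where $|d_k(A)|\le\|W_k\|_\infty\le1$.

For a smooth periodic function $g$, define the probability measure
$$p_A(du)\propto e^{-g(u)-\Phi(A;u)}du .$$
Choose $g$ so that $e^{-g}du$ gives equal mass to the intervals $T_k$ and sufficiently small relative mass to their complement. The two sums in the lemma are then within a total of $\eta/2$ of
$$\int\nu_{A-\nabla_xU}\;p_A(du)\qquad\text{and}\qquad\int\nu_{A-\nabla_xU}\,(A-\nabla_xU)\;p_A(du), \tag{14}$$
uniformly over $\|A\|_\infty\le1$.

Put $v=U+g$, $\mathbb Y=\mathbb R/2\pi L\mathbb Z$ and $V(x,y)=v(x,y/L)$. It remains to show that $\rho_A$ and $G(A)$ approach (14) as $L\to\infty$, uniformly in $x$ and $A$. In the variables $(x,u)$, the generator is
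$$\Delta_x+(A-\nabla_xv)\cdot\nabla_x+L^{-2}\big(\partial_u^2-\partial_uv\,\partial_u\big).$$

Let $\pi$ be its invariant law. For smooth $\phi(x,u)$, let $m_\phi$ be the density of the $x$-marginal of $\phi\pi$. The marginal $m_1=\rho_A$ equals $\nu_{A-F_A}$, so it is bounded uniformly in $A$ and $L\ge1$. Testing stationarity against $\phi$ times functions of $x$ gives
$$\Delta m_\phi=\operatorname{div}g_1+g_0,$$
with $g_0$ and $g_1$ bounded uniformly in $A$ and $L$. Thus, for each fixed $\phi$, the functions $m_\phi$ are bounded in every $W^{1,p}$ and are equicontinuous.

Take any sequences $L_l\to\infty$ and $\|A_l\|_\infty\le1$. Along a subsequence, $A_l\to A$ weak-star and $\pi_l\to\pi_\infty$ weakly. Each $m_\phi$ then converges uniformly, so we may pass to the limit in the stationarity equation:
$$\int\big(\Delta_x\phi+(A-\nabla_xv)\cdot\nabla_x\phi\big)\,d\pi_\infty=0 .$$
By uniqueness, the conditional density of $x$ given $u$ under $\pi_\infty$ is $\nu_{A-\nabla_xU(\cdot,u)}$.

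For test functions of $u$ alone, stationarity gives $\int(\phi''-\partial_uv\,\phi')\,d\pi_l=0$ for every $l$. The $u$-marginal of $\pi_\infty$ is therefore invariant for the gradient drift $-\partial_u(g+\Phi(A;\cdot))$, so it equals $p_A$.

By Lemma 1, the densities $\nu_{A_l-\nabla_xU}$ and the measures $p_{A_l}$ converge to their counterparts at $A$. Finally, $\rho_{A_l}=m_1$ and $G(A_l)=A_lm_1-m_{\nabla_xv}$. Their uniform distances from (14), evaluated at $A_l$, therefore tend to zero. Since the sequences were arbitrary, the convergence is uniform in $A$, and a sufficiently large $L$ proves the lemma. ∎
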